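\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\begin{center}
{\large\sc Two growth thresholds for estimating count autoregressions with an unknown monotone trend}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{center}
{\bf Abstract}
\end{center}
We study subcritical multivariate GINAR(1) and Poisson-INARCH(1) processes driven by unobserved Poisson covariates. The covariate intensities are unknown, non-decreasing, comparable across components, and between $1$ and $\Gamma_n$ up to time $n$. We prove that, in the minimax sense, the coefficient matrix can be estimated at rate $n^{-1/2}$ if and only if $\Gamma_n=O(n^{5/4})$, and consistently if and only if $\Gamma_n=o(n^2\log n)$. For $n^{5/4}\le\Gamma_n\le n^2$ the minimax rate is $(\Gamma_n/n^2)^{2/3}$, up to a logarithmic factor. An explicit estimator is asymptotically normal whenever the trend diverges, has a limiting direction, and is $O(n^\alpha)$ for some $\alpha<5/4$. No smoothness of the trend is needed.

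\bigskip
\noindent{\sl 2020 Mathematics Subject Classification:} Primary 62M10; secondary 62C20, 60J80.\\
{\sl Short title:} Count autoregressions with an unknown trend.

\section{Introduction}

Inference for stationary autoregressive models of counts is well developed. See Al-Osh and Alzaid (1987) and Latour (1997) for INAR processes, and Fokianos et al.\ (2009, 2020) for Poisson autoregressions. The first-order linear models without lagged intensities are branching processes with immigration, for which estimation theory goes back to Heyde and Seneta (1972).

Many count series have a strong trend. Doukhan et al.\ (2022), Debaly et al.\ (2023) and Leucht and Neumann (2025) proved mixing properties of such processes as a basis for inference. Our starting point is the model $X_t=b\circ X_{t-1}+Z_t$ of Debaly et al.\ (2023), where the $Z_t$ are Poisson variables with non-decreasing intensities $\gamma_t$. They prove asymptotic normality of a least squares estimator of $b$ when $b<1/4$, the trend is regular, and the $Z_t$ are \emph{observed}. For $\gamma_t=t^\alpha$ the rate is $n^{-(1+\alpha)/2}$, so a stronger trend helps. Rahimov (2012, 2016) obtained related results under regular variation of the immigration moments.

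Debaly et al.\ motivate this line of research by pointing out that the detrending devices used for continuous data are unavailable for counts. Their estimator avoids the difficulty by subtracting $Z_t$. Often, however, only the counts are recorded, and little is known about the trend except that it increases. Can the dynamics then be separated from the trend, and how strong may the trend be?

We answer this in the minimax sense, for the full coefficient matrix of a subcritical multivariate model whose trends are of comparable size. Let $\Gamma_n$ bound the covariate intensities up to time $n$. The rate $n^{-1/2}$ is attainable exactly when $\Gamma_n=O(n^{5/4})$. From there to $\Gamma_n=n^2$ the optimal rate is $(\Gamma_n/n^2)^{2/3}$, up to a logarithmic factor. Uniformly consistent estimation is possible exactly when $\Gamma_n=o(n^2\log n)$.

The closest work for continuous data concerns difference-based estimation of the error structure when the mean is smooth or has separated jumps; see Hall and Van Keilegom (2003), Tecuapetla-G\'omez and Munk (2017) and Chan (2022). Wang et al.\ (2008) determined how a mean function of given H\"older smoothness affects variance estimation. In our problem the trend is unbounded, may jump at every time point, and also drives the variance. We are not aware of earlier minimax results for it.

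Several of our tools come from elsewhere. Forward and backward demeaning are used for dynamic panels (Arellano and Bover, 1995; Hayakawa, 2009). We measure dependence by resampling independent inputs, as in Wu (2005). Lower bounds by moment matching appear in Lepski et al.\ (1999) and Wang et al.\ (2008), and Gaussian approximation of jittered counts in Brown et al.\ (2004). Cai and Jin (2010) estimate a variance from an empirical transform at an argument of order $\sqrt{\log n}$. The exponent $5/4$ comes from two further ingredients. One is a rule which discards a block of data on the evidence of other blocks. The other is a random monotone trend which imitates a change of the autoregressive coefficient.

Section~\ref{S2} contains the models, the estimator and the minimax theorems. Section~\ref{S3} gives a limit distribution and a confidence interval. The proofs follow in Section~\ref{S4}, and auxiliary results are collected in Section~\ref{S5}.

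\section{Main results}\label{S2}

\subsection{Two models with an unobserved trend}

Let $X_0=0$ and $X_t=B\circ X_{t-1}+Z_t$, that is,
\begin{equation}\label{model}
X_{t,i}=\sum_{j=1}^d\sum_{s=1}^{X_{t-1,j}}\xi^{i,j}_{t,s}+Z_{t,i},\qquad i=1,\dots,d,\quad t\ge1 .
\end{equation}
All variables $\xi^{i,j}_{t,s}$ and $Z_{t,i}$ are independent, and $Z_{t,i}\sim\Poi(\gamma_{t,i})$. Every result below holds for each of the following models.
\begin{itemize}
\item[1)] {\bf Poisson-INARCH(1).} Here $\xi^{i,j}_{t,s}\sim\Poi(B_{ij})$, so that $X_t$ is conditionally $\Poi(BX_{t-1}+\gamma_t)$. We put $\nu(b)=b$.
\item[2)] {\bf GINAR(1).} Here $\xi^{i,j}_{t,s}\sim\Bin(1,B_{ij})$. We put $\nu(b)=b(1-b)$.
\end{itemize}
The matrix $\nu(B)$ is defined entrywise. We observe only $X_1,\dots,X_n$. Both $B$ and $\gamma=(\gamma_t)$ are unknown and satisfy the following conditions.
\begin{itemize}
\item[{\bf(A1)}] $B\in\cB$, a fixed compact set of matrices with non-negative entries (at most $1$ in the GINAR case) and spectral radius less than $1$. For some $0<b_-<b_+<1$, the set $\cB$ contains all diagonal matrices with diagonal entries in $[b_-,b_+]$.
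\item[{\bf(A2)}] $1\le\gamma_{1,i}\le\dots\le\gamma_{n,i}\le\Gamma$ and $\gamma_{t,i}\le c_0\gamma_{t,j}$ for all $t,i,j$, where $c_0\ge2$ is fixed.
\end{itemize}
The last part of (A1) is used only for lower bounds, and the last part of (A2) is void if $d=1$. For a vector or matrix, $|\cdot|$ is the sum of the absolute values of its entries. The minimax risk is
\[
R(n,\Gamma)=\inf_{\widetilde B}\ \sup_{B,\gamma}\ E|\widetilde B-B| ,
\]
where the infimum is over all estimators and the supremum is taken under (A1) and (A2). It is non-decreasing in $\Gamma$. Unless stated otherwise, the positive constants $c,C$ depend only on $\cB$ and $c_0$, and may change from line to line.

\subsection{A method for removing the trend}

Choose positive integers $q,\ell$ with $2(q+1)\le\ell$ and a number $\tau\in[1,\sqrt\ell]$. Put $J=\lfloor n/\ell\rfloor$ and $I_j=\{(j-1)\ell+1,\dots,j\ell\}$.

{\bf Step 1: local demeaning.} For any sequence $(x_t)$, let
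\[
x_t^*=x_t-\frac1q\sum_{k=1}^qx_{t+k},\qquad x_t^\circ=x_t-\frac1q\sum_{k=1}^qx_{t-k}.
\]
For $3\le j\le J-2$ and $h=0,1$, define
\[
Q_{j,h}=\sum_{t\in I_j}X^*_{t+h}(X_t^\circ)^T .
\]
The innovations in $X^*_{t+1}-BX_t^*$ are uncorrelated with $X_t^\circ$. Hence $E(Q_{j,1}-BQ_{j,0})$ is quadratic in the increments of the trend.

{\bf Step 2: screening.} By monotonicity, the growth of the trend near $I_j$ is bounded by its growth from $I_{j-2}$ to $I_{j+2}$. The latter can be estimated from data that are almost independent of $Q_{j,h}$. With $\psi(x)=\min\{1,\max\{2-x,0\}\}$, put
\[
\widehat r_j=\Big(1+\frac1\ell\sum_{t\in I_j}|X_t|\Big)^{1/2},\qquad
w_j=\frac1{\widehat r_{j+2}^{\,2}}\,\psi\Big(\frac{\sqrt\ell\,(\widehat r_{j+2}-\widehat r_{j-2})}{\tau}\Big).
\]

{\bf Step 3: estimation.} Let
\begin{equation}\label{est}
S_h=\sum_{j=3}^{J-2}w_jQ_{j,h},\qquad \widehat B_n=S_1S_0^{-1},
\end{equation}
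with $\widehat B_n=0$ if $S_0$ is singular.

The following informal calculation explains the choice of $\ell$. On the square root scale the noise has size $1$ and the trend increases by $O(\sqrt\Gamma)$ in total. Step 2 retains blocks with an increase of order at most $\ell^{-1/2}$, and these cause a bias of order $\ell^{-2}$ per observation. Enough blocks are retained if $\ell\sqrt\Gamma/n\lesssim\ell^{-1/2}$. This suggests $\ell\asymp(n^2/\Gamma)^{1/3}$.

\subsection{Minimax bounds}

The first theorem shows that the resulting rate is optimal up to a logarithmic factor, and that this factor is bounded at $\Gamma\asymp n^{5/4}$.

\begin{thm}\label{T1}
Consider model \eqref{model} under {\rm(A1)} and {\rm(A2)}. For all sufficiently large $n$ and all $1\le\Gamma\le n^2$,
\[
c\,\bigg\{\frac1{\sqrt n}+\frac{(\Gamma/n^2)^{2/3}}{\log^{16/3}(e+\Gamma/n^{5/4})}\bigg\}
\le R(n,\Gamma)\le
C\,\bigg\{\frac1{\sqrt n}+\Big(\frac\Gamma{n^2}\Big)^{2/3}\bigg\}.
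\]
In particular, for any sequence $\Gamma_n\ge1$,
\[
R(n,\Gamma_n)=O(n^{-1/2})\quad\Longleftrightarrow\quad\Gamma_n=O(n^{5/4}).
\]
\end{thm}

Beyond quadratic growth, every increment of the trend may exceed the standard deviation of the noise. Some information remains in the lower tail of the increments of $(X_t)$, and the second theorem says when it is lost.

\begin{thm}\label{T2}
Consider model \eqref{model} under {\rm(A1)} and {\rm(A2)}. For any sequence $\Gamma_n\ge1$,
\[
R(n,\Gamma_n)\to0\quad\Longleftrightarrow\quad\Gamma_n=o(n^2\log n).
\]
\end{thm}

\begin{rem}
Since $R(n,n^2)\to0$, the logarithmic factor in Theorem~\ref{T1} cannot simply be deleted. We do not determine the exact logarithmic correction. The lower bounds concern the worst monotone trend, and do not apply to a class of trends known to be smooth. The upper bound in Theorem~\ref{T1} uses $\Gamma$ to choose $\ell$. In the next section $\ell$ depends on $n$ only.
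\end{rem}

\section{An application to confidence intervals}\label{S3}

We now fix $B$ and an infinite sequence $(\gamma_t)$ with the following property.
\begin{itemize}
\item[{\bf(A3)}] (A2) holds for every $n$ with $\Gamma=|\gamma_n|$. Moreover, $|\gamma_t|\to\infty$ and $\gamma_t/|\gamma_t|$ converges to a vector $\gamma_\infty$.
\end{itemize}
Define
\[
m_\infty=(I-B)^{-1}\gamma_\infty,\quad D=\Diag\big(\nu(B)m_\infty+\gamma_\infty\big),\quad V=\sum_{k\ge0}B^kD(B^k)^T .
\]

\begin{prop}\label{P}
Assume \eqref{model}, {\rm(A1)} and {\rm(A3)}. Let $\ell=\lfloor n^{1/4}\rfloor$ and $q=\tau\to\infty$, where $q\le\sqrt\ell$ for large $n$ and $q^4|\gamma_n|=o(n^{5/4})$. Then
\[
\sqrt n\ {\rm vec}(\widehat B_n-B)\stackrel{d}{\longrightarrow}\cN(0,V^{-1}\otimes D).
\]
\end{prop}

This is the limit law of least squares in a stationary Gaussian vector autoregression with coefficient matrix $B$ and innovation covariance $D$. The single choice $q=\tau=\lceil\log n\rceil$ covers all trends satisfying (A3) with $|\gamma_n|=O(n^\alpha)$ for some $\alpha<5/4$.

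For $d=1$, (A3) only says that $1\le\gamma_t\uparrow\infty$, and the limit is $\cN(0,1-b^2)$ in both models. Under the conditions of Proposition~\ref{P},
\[
\widehat b_n\ \pm\ \Phi^{-1}(1-\beta/2)\sqrt{\max\{1-\widehat b_n^{\,2},0\}/n}
\]
is therefore a confidence interval for $b$ with asymptotic level $1-\beta$. It requires neither the covariates, nor a model for the trend, nor a choice between the two thinning operators.

\section{Proofs of the main results}\label{S4}

Put $m_t=EX_t$, $\mu_t=|m_t|$, $Y_t=X_t-m_t$ and $V_t=\Cov(X_t)$. The innovations
\[
\varepsilon_t=X_t-BX_{t-1}-\gamma_t=Y_t-BY_{t-1}
\]
are martingale differences with covariance $D_t=\Diag(\nu(B)m_{t-1}+\gamma_t)$. We use the elementary facts in Lemma~\ref{Lmom} without further mention. We write $\|F\|_p=(E|F|^p)^{1/p}$, and $\|\cdot\|_E$ for the Euclidean norm.

Regard \eqref{model} as a multitype branching process. \emph{Cohort} $s$ consists of the $Z_s$ immigrants and all their descendants. The cohorts are independent. If $F$ is a function of the cohorts, $F^{(s)}$ denotes its value when cohort $s$ is replaced by an independent copy. By Lemma~\ref{Lcoh},
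\begin{equation}\label{infl}
\|X_t-X_t^{(s)}\|_p\le C\sqrt{\mu_t}\,\kappa^{t-s}\,\one(s\le t)
\end{equation}
for some $\kappa<1$. Only finitely many $p$ occur, so the same $C,\kappa$ serve for all of them. For a sequence $g\ge0$ let $\cA g(s)=\sum_{t\ge s}\kappa^{t-s}g(t)$. Lemma~\ref{Lind} and Young's convolution inequality give
\begin{equation}\label{ES}
\|F-F^{(s)}\|_p\le\cA g(s)\ \text{ for all }s\quad\Longrightarrow\quad\|F-EF\|_p\le C\|g\|_E .
\end{equation}
In particular, $\|Y_t\|_p\le C\sqrt{\mu_t}$.

\subsection{Proof of the upper bound in Theorem~\ref{T1}}

Define
\[
\bar\mu_j=\frac1\ell\sum_{t\in I_j}\mu_t,\quad r_j=\sqrt{1+\bar\mu_j},\quad \varrho_j=r_{j+2},\quad \Delta_j=r_{j+2}-r_{j-2}.
\]
By monotonicity, $\sum_j\Delta_j\le C\sqrt\Gamma$, and for $t,t'\in I_{j-1}\cup I_j\cup I_{j+1}$,
\begin{equation}\label{osc}
\mu_t\le\varrho_j^2,\qquad |\gamma_t-\gamma_{t'}|\le|m_t-m_{t'}|=|\mu_t-\mu_{t'}|\le2\varrho_j\Delta_j .
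\end{equation}
Let $f_j$ be the indicator of the set $\widetilde I_j$ of times within distance $\ell/2$ of $I_j$. The statistics $Q_{j,h}$ involve only these times. Let $g_j(t)=\sqrt{\mu_t}/r_{j\pm2}$ for $t\in I_{j\pm2}$, and $g_j(t)=0$ otherwise. Both $\|f_j\|_E^2$ and $\|g_j\|_E^2$ are at most $2\ell$. Until we fix $q,\tau,\ell$ below, no constant depends on them.

\begin{lem}\label{Lw}
Let $a_j=\sqrt\ell\,\Delta_j/\tau$, so that $a_j\ge\Delta_j$. Then $\|\widehat r_j-r_j\|_p\le C/\sqrt\ell$, and
\[
\varrho_j^2\|w_j\|_4\le\frac C{1+a_j},\qquad
\varrho_j^2\|w_j-w_j^{(s)}\|_4\le\frac{C\,\cA g_j(s)}{(1+a_j)\,\tau\sqrt\ell}.
\]
\end{lem}

\begin{proof}
By \eqref{infl} and \eqref{ES}, $\|\widehat r_j^{\,2}-r_j^2\|_p\le Cr_j/\sqrt\ell$. Division by $r_j$ gives the first assertion. Since $\widehat r_j\ge1$, it follows that
\begin{equation}\label{ratio}
\|r_j/\widehat r_j-1\|_p\le C/\sqrt\ell .
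\end{equation}
If $a_j\ge4$ and $w_j\ne0$, then $\sqrt\ell\,|\widehat r_{j+2}-\widehat r_{j-2}-\Delta_j|\ge a_j/2$. Hence $P(w_j\neq0)\le C(1+a_j)^{-p}$ for all $j$. H\"older's inequality and \eqref{ratio} give the bound for $\|w_j\|_4$.

From $|x-y|\le|x^2-y^2|/x$, \eqref{infl} and \eqref{ratio}, we get
\[
\|\widehat r_{j\pm2}-\widehat r^{(s)}_{j\pm2}\|_p\le C\cA g_j(s)/\ell .
\]
As $\psi$ is Lipschitz and $\sqrt\ell/\tau\ge1$,
\[
|w_j-w_j^{(s)}|\le\frac{C\sqrt\ell}{\tau}\,
\frac{\one(w_j\ne0\text{ or }w_j^{(s)}\ne0)}{\min\{\widehat r_{j+2},\widehat r_{j+2}^{(s)}\}^2}\sum_\pm|\widehat r_{j\pm2}-\widehat r^{(s)}_{j\pm2}| .
\]
H\"older's inequality completes the proof.
\end{proof}

The next lemma shows that the screening causes almost no selection bias. Write $\bar Q_{j,h}=Q_{j,h}-EQ_{j,h}$.

\begin{lem}\label{Lsum}
Let $\omega_j\in\R$ and $\eta_j\in[1/\tau,1]$ be non-random, and suppose that $\varrho_j^2\|w_j-\omega_j\|_4\le C\eta_j/(1+\Delta_j)$ for all $j$. Then
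\[
E\Big|\sum_j(w_j-\omega_j)\bar Q_{j,h}\Big|\le C\Big(\ell\sum_j\eta_j^2\Big)^{1/2}+Cn\kappa^{\ell/2}.
\]
The choice $\omega_j=0$, $\eta_j=1$ always satisfies the hypothesis.
\end{lem}

\begin{proof}
For $t\in I_j$, \eqref{osc} bounds $\|X^*_{t+h}\|_8$ and $\|X_t^\circ\|_8$ by $C\varrho_j(1+\Delta_j)$. The absolute coefficients of each filter sum to $2$. Thus \eqref{infl} and \eqref{ES} give
\[
\|Q_{j,h}-Q_{j,h}^{(s)}\|_4\le C\varrho_j^2(1+\Delta_j)\cA f_j(s),\qquad
\|\bar Q_{j,h}\|_4\le C\varrho_j^2(1+\Delta_j)\sqrt\ell .
\]
Let $F=\sum_j(w_j-\omega_j)\bar Q_{j,h}$. These bounds and Lemma~\ref{Lw} imply
\[
\|F-F^{(s)}\|_2\le C\,\cA\Big(\sum_j\eta_j(f_j+g_j)\Big)(s).
\]
Each time belongs to the support of at most five of the $f_j+g_j$. So \eqref{ES} gives $\|F-EF\|_2^2\le C\ell\sum_j\eta_j^2$. The supports of $f_j$ and $g_j$ are at least $\ell/2$ apart. By Lemma~\ref{Lind} and Young's inequality,
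\[
|\Cov(w_j,Q_{j,h})|\le C\sum_s\cA f_j(s)\,\cA g_j(s)\le C\sum_{t,t'}\kappa^{|t-t'|}f_j(t)g_j(t')\le C\ell\kappa^{\ell/2}.
\]
Hence $|EF|\le Cn\kappa^{\ell/2}$. The last assertion follows from Lemma~\ref{Lw}.
\end{proof}

\begin{proof}[Proof of the upper bound]
Since $X^*_{t+1}=BX_t^*+\gamma^*_{t+1}+\varepsilon^*_{t+1}$,
\begin{align*}
E(Q_{j,1}-BQ_{j,0})&=\sum_{t\in I_j}\gamma^*_{t+1}(m_t^\circ)^T,\\
EQ_{j,0}&=\sum_{t\in I_j}\Cov(X_t^*,X_t^\circ)+\sum_{t\in I_j}m_t^*(m_t^\circ)^T .
\end{align*}
Each increment of $(m_t)$ enters at most $q$ of the $m_t^\circ$, with coefficients in $[0,1]$. By \eqref{osc}, $\sum_{t\in I_j}|m_t^\circ|\le2q\varrho_j\Delta_j$, and both sums involving $m_t^\circ$ have norm at most $4q\varrho_j^2\Delta_j^2$. By Lemma~\ref{Lw}, $\varrho_j^2\Delta_j^2Ew_j\le C\tau\Delta_j/\sqrt\ell$. Consequently
\begin{equation}\label{dec}
\begin{gathered}
S_1-BS_0=\sum_jw_j(\bar Q_{j,1}-B\bar Q_{j,0})+G_1,\qquad
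S_0=H+\sum_jw_j\bar Q_{j,0}+G_0,\\
E|G_0|+E|G_1|\le Cq\tau\sqrt{\Gamma/\ell},
\end{gathered}
\end{equation}
where $H=\sum_jw_j\sum_{t\in I_j}\Cov(X_t^*,X_t^\circ)$. From $\Cov(X_{t+k},X_t)=B^kV_t$ we obtain
\begin{equation}\label{covq}
|\Cov(X_t^*,X_t^\circ)-V_t|\le C\mu_t/q .
\end{equation}

As $R$ is monotone in $\Gamma$ and $\cB$ is bounded, we may assume $n^{5/4}\le\Gamma\le c'n^2$, with $c'$ as small as we wish. Take $\ell=\lfloor(n^2/\Gamma)^{1/3}\rfloor$. Then $\ell\le n^{1/4}$ and $\sqrt\Gamma\le n\ell^{-3/2}$. We choose $q$ and $\tau$ as large constants, and then $c'$ so that $\ell\ge\max\{2q+2,\tau^2\}$. Lemma~\ref{Lsum} and \eqref{dec} give
\begin{equation}\label{num}
E|S_1-BS_0|+E|S_0-H|\le Cn\ell^{-2}.
\end{equation}

It remains to bound $H$ from below. Let $W=\sum_jw_j\bar\mu_j$. For large $q$, \eqref{covq} implies $x^THx\ge c\ell W\|x\|_E^2$ for all $x$. Since $\sum_j\sqrt\ell\Delta_j\le CJ$, at least half of the indices satisfy $\sqrt\ell\Delta_j\le\tau/4$ when $\tau$ is large. For large $\tau$, both errors $|\widehat r_{j\pm2}-r_{j\pm2}|$ are at most $\tau/(4\sqrt\ell)$ with probability at least $1/2$. For such an index and on this event, the factor $\psi$ equals $1$ and $\widehat r_{j+2}\le r_j+1/2$, so that $w_j\bar\mu_j\ge1/8$. Hence $EW\ge cJ$. Lemma~\ref{Lw} and \eqref{ES} give $\var W\le CJ$.

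By Chebyshev's inequality and \eqref{num}, outside an event of probability at most $C(J^{-1}+\ell^{-2})\le C\ell^{-2}$ we have $x^TS_0x\ge cn\|x\|_E^2$ for all $x$. In that case $|\widehat B_n-B|\le C|S_1-BS_0|/n$. Truncate the entries of $\widehat B_n$ to a bounded interval containing all entries of the matrices in $\cB$. By \eqref{num}, the resulting estimator has risk at most $C\ell^{-2}\le C(\Gamma/n^2)^{2/3}$.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{T1}}\label{SSlow}

It suffices to treat $d=1$ with trends that are either constant $1$ or take values in $[\Gamma/2,\Gamma]$. Indeed, we can add $d-1$ independent components with coefficient $b_+$ and constant intensity $1$ or $\Gamma$, respectively. They carry no information.

Let $b_1=b_+$ and $b_0=b_1-\delta$, where $0<\delta\le\delta_0:=\min\{b_+-b_-,(1-b_+)/8\}$. If $P_i$ is a mixture of laws of the data with coefficient $b_i$ and trends obeying (A2), then Le Cam's inequality gives
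\begin{equation}\label{lecam}
R(n,\Gamma)\ge\tfrac\delta2\big(1-d_{TV}(P_0,P_1)\big).
\end{equation}
For $\gamma_t\equiv1$, the Kullback--Leibler divergence of the two path laws is at most $\sum_tEX_{t-1}$ times that of the two laws of $\xi$. It is thus at most $Cn\delta^2$, and Pinsker's inequality gives $R(n,\Gamma)\ge c/\sqrt n$. This settles the case $\Gamma\le n^{5/4}$.

From now on let $\Gamma\ge n^{5/4}$ and $v=\sqrt\Gamma/n$. We treat sequences as vectors in $\R^n$. Let $L$ be the lag matrix, $(Lx)_t=x_{t-1}$ with $x_0=0$, and let $\nabla=I-L$. Define
\[
\bar\gamma^1_t=\frac\Gamma8\Big(5+\frac tn\Big),\quad \bar m=(I-b_1L)^{-1}\bar\gamma^1,\quad
\bar\gamma^0=(I-b_0L)\bar m=\bar\gamma^1+\delta L\bar m .
\]
Both $\bar\gamma^0$ and $\bar\gamma^1$ take values in $[5\Gamma/8,7\Gamma/8]$ and have increments at least $\Gamma/(8n)$. Put $\sigma_{i,t}^2=\nu(b_i)\bar m_{t-1}+\bar\gamma_t^i$ and
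\[
\Lambda_i=\frac8\Gamma\,(I-b_iL)^{-1}\Diag(\sigma_{i,1}^2,\dots,\sigma_{i,n}^2)\,(I-b_iL^T)^{-1}.
\]
The $(s,t)$ entry of $\Lambda_i$ is $(8/\Gamma)\sum_{k\le\min(s,t)}b_i^{s+t-2k}\sigma^2_{i,k}$, and $|\sigma_{1,k}^2-\sigma^2_{0,k}|\le C\delta\Gamma$. Also, $I-b_iL$ has operator norm at most $2$. With $\kappa_1=(1+b_1)/2$, it follows that
\begin{equation}\label{Lam}
\Lambda_i\succeq I,\qquad |(\Lambda_1-\Lambda_0)_{st}|\le C\delta\kappa_1^{|s-t|},
\end{equation}
where $\succeq$ is the semidefinite order. Call $\theta\in\R^n$ \emph{$i$-admissible} if
\[
\max_t|\theta_t|\le\log^2n\qquad\text{and}\qquad\nabla(I-b_iL)\theta\ge-v/3\ \text{ coordinatewise}.
\]
For random vectors $\theta^0,\theta^1$, let $d(\theta^0,\theta^1)$ be the total variation distance between the Gaussian location mixtures $E\,\cN(\theta^0,\Lambda_0)$ and $E\,\cN(\theta^1,\Lambda_1)$.

\begin{lem}\label{Lred}
Let $n$ be sufficiently large. Suppose that $\theta^i$ is $i$-admissible with probability at least $15/16$ for $i=0,1$, and that $d(\theta^0,\theta^1)\le1/2$. Then $R(n,\Gamma)\ge\delta/8$.
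\end{lem}

\begin{proof}
If $\theta$ is $i$-admissible, the trend $\gamma=\bar\gamma^i+\sqrt{\Gamma/8}\,(I-b_iL)\theta$ is non-decreasing with values in $[\Gamma/2,\Gamma]$. Under $(b_i,\gamma)$ the mean vector is $\bar m+\sqrt{\Gamma/8}\,\theta$, and $|D_t-\sigma_{i,t}^2|\le\sqrt\Gamma\log^2n$. Add independent uniform variables on $(-1/2,1/2)$ to the counts, subtract $\bar m$, and divide by $\sqrt{\Gamma/8}$. The counts can be recovered from the result. By Lemma~\ref{Lgauss}, its law is within $Cn^{-1/8}\log^2n\le1/16$ of $\cN(\theta,\Lambda_i)$ in total variation. Conditioning $\theta^i$ on admissibility changes each mixture by at most $1/16$. So \eqref{lecam} applies with $d_{TV}(P_0,P_1)\le3/4$.
\end{proof}

The next lemma is the main step. Its priors are sums of small upward jumps with a slow decay, which the growth of $\bar\gamma^i$ absorbs. Near a jump, the trend can be perturbed in either direction without losing monotonicity. These perturbations imitate the covariance difference $\Lambda_1-\Lambda_0$.

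\begin{lem}\label{Lprior}
There is a constant $c_2>0$ with the following property. Let $K\ge2$ and $\ell\ge1/(1-\kappa_1)$ be integers, and let $\delta=c_2\ell^{-2}K^{-4}$. Then there are random vectors $\theta^0,\theta^1$ such that, almost surely,
\[
\max_t|\theta_t^i|\le3K\ell^{-1/2},\qquad\nabla(I-b_iL)\theta^i\ge-\tfrac32K\ell^{-3/2},
\]
and $d(\theta^0,\theta^1)^2\le Cn\ell^{-4}K^4/K!$.
\end{lem}

\begin{proof}
\emph{(i) Jumps and perturbations.} Let $e_t$ be the $t$th unit vector. Let $e'_t$ be the $t$th column of $(\Lambda_1-\Lambda_0)/\delta$, with the entries above the diagonal set to zero and the diagonal entry halved. Put $a=1-1/\ell\ge\kappa_1$ and $h=1/(2\sqrt\ell)$. For an index $r=(t,\varsigma)\in\{1,\dots,n\}\times\{-1,1\}$, write $\varsigma_r=\varsigma$ and define
\[
u_r(s)=h\big(a^{s-t+1}-\kappa_1^{s-t+1}\big)\one(s\ge t),\qquad z_r=c_1h(e_t+\varsigma e'_t).
\]
Polarization gives
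\begin{equation}\label{polar}
\Lambda_1-\Lambda_0=\alpha\sum_r\varsigma_rz_rz_r^T,\qquad\alpha=2\ell\delta/c_1^2 .
\end{equation}
For $s\ge t$ we have $\nabla u_r(s)=h\{(1-\kappa_1)\kappa_1^{s-t}-a^{s-t}/\ell\}$, and therefore
\[
\nabla(I-b_iL)u_r(s)\ge h\big\{(1-\kappa_1)(1-b_1/\kappa_1)\kappa_1^{s-t}-a^{s-t}/\ell\big\}.
\]
By \eqref{Lam}, $|z_r(s)|$ and $|\nabla(I-b_iL)z_r(s)|$ are at most $Cc_1h\kappa_1^{s-t}$. We can thus fix $c_1$ so small that $|z_r(s)|\le h\kappa_1^{s-t}$ and the following holds. Every vector $\vartheta=x(u_r+yz_r)$ with $x\in[0,1]$ and $|y|\le1$ vanishes before time $t$ and satisfies
\begin{equation}\label{prof}
|\vartheta(s)|\le2ha^{s-t},\qquad\nabla(I-b_iL)\vartheta(s)\ge-ha^{s-t}/\ell\qquad(s\ge t).
\end{equation}
In particular, $\|\vartheta\|_E^2\le4h^2\ell=1$.

\emph{(ii) The priors.} For polynomials $p$ of degree at most $K$, Markov's inequality states that $\sup_{[0,1]}|p'|\le2K^2\sup_{[0,1]}|p|$. Hence $|p''(0)|/2\le2K^4\sup_{[0,1]}|p|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\chi$ on $[0,1]$ with total variation $\|\chi\|\le2K^4$ and
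\begin{equation}\label{match}
\int x^k\,\chi(dx)=\one(k=2),\qquad0\le k\le K .
\end{equation}
With $c_2=\min\{c_1^2/8,\delta_0\}$ we have $\alpha\|\chi\|\le1/(2\ell)$.

Let $\pi^+_{r,x}$ put mass $1/2$ on each of $x(u_r\pm z_r)$, and let $\pi^-_{r,x}$ be the unit mass at $xu_r$. Let $\cR_j$ be the set of indices $r=(t,\varsigma)$ with $(j-1)\ell<t\le j\ell$. With $\epsilon=d\chi/d|\chi|\in\{-1,1\}$, define measures on $\R^n$ by
\[
\Pi_j^0=\alpha\sum_{r\in\cR_j}\int\pi_{r,x}^{\varsigma_r\epsilon(x)}\,|\chi|(dx),\qquad
\Pi_j^1=\alpha\sum_{r\in\cR_j}\int\pi_{r,x}^{-\varsigma_r\epsilon(x)}\,|\chi|(dx).
\]
They have the same mass $\lambda_j\le1$. Their difference is $\Pi_j^0-\Pi_j^1=\Xi_{\cR_j}$, where for any index set $\cR$
\[
\Xi_\cR=\alpha\sum_{r\in\cR}\varsigma_r\int(\pi^+_{r,x}-\pi^-_{r,x})\,\chi(dx).
\]
Independently for $1\le j\le\lceil n/\ell\rceil$, let $N_j$ have the $\Poi(\lambda_j)$ law conditioned on $N_j\le K$, and draw $N_j$ independent vectors from $\Pi_j^i/\lambda_j$. Let $\theta^i$ be the sum of all these vectors. For any $s$, the sum of $a^{s-t}$ over the drawn vectors with starting time $t\le s$ is at most $K(2+\sum_{k\ge1}e^{-k})\le3K$. The two almost sure bounds now follow from \eqref{prof}.

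\emph{(iii) Moments of $\Xi_\cR$.} The $k$th moment tensor of $\Xi_\cR$ is
\[
M_k(\cR)=\alpha\int x^k\chi(dx)\sum_{r\in\cR}\varsigma_rT_{r,k},\qquad
T_{r,k}=\frac{(u_r+z_r)^{\otimes k}+(u_r-z_r)^{\otimes k}}2-u_r^{\otimes k}.
\]
Let $r,r'$ have starting times $t\le t'$, and put $F(y,y')=\langle u_r+yz_r,u_{r'}+y'z_{r'}\rangle$ on $[-1,1]^2$. The inner product $\langle T_{r,k},T_{r',k}\rangle$ is one quarter of a second difference of $F^k$ in each variable. So its absolute value is at most $\sup|\partial_y^2\partial_{y'}^2F^k|$.

The function $F$ is affine in each variable, and $|F|,|F_{y'}|\le1$. Since $u_{r'}$ and $z_{r'}$ vanish before time $t'$,
\[
|F_y|,\ |F_{yy'}|\le2h^2\sum_{s\ge t'}\kappa_1^{s-t}\le C\kappa_1^{t'-t}/\ell .
\]
Now $\partial_y^2F^k=k(k-1)F^{k-2}F_y^2$. After two differentiations in $y'$, every term still contains two factors from $\{F_y,F_{yy'}\}$. Thus $|\langle T_{r,k},T_{r',k}\rangle|\le Ck^4\ell^{-2}\kappa_1^{2(t'-t)}$. Summing over $r,r'$ and using $\alpha\|\chi\|\le1/(2\ell)$, we obtain
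\begin{equation}\label{tensor}
\|M_k(\cR)\|_E^2\le Ck^4\ell^{-4}\,\#\cR .
\end{equation}
Write $\Xi$ and $M_k$ when $\cR$ is the full index set. By \eqref{polar} and \eqref{match}, $M_2=\Lambda_1-\Lambda_0$, and $M_k=0$ for all other $k\le K$.

\emph{(iv) Interpolation.} For $\beta\in[0,1]$, let $\varphi_\beta$ be the centered Gaussian density with covariance $\Lambda_\beta=(1-\beta)\Lambda_0+\beta\Lambda_1\succeq I$. Define $\theta^\beta$ as in (ii) from $\Pi_j^\beta=(1-\beta)\Pi_j^0+\beta\Pi_j^1$, and let $p_\beta=E\varphi_\beta(\cdot-\theta^\beta)$. Since $kP(N_j=k)=\lambda_jP(N_j=k-1)$ for $1\le k\le K$,
\[
\partial_\beta\sum_{k=0}^KP(N_j=k)(\Pi_j^\beta/\lambda_j)^{*k}=-\Xi_{\cR_j}*\sum_{k=0}^{K-1}P(N_j=k)(\Pi_j^\beta/\lambda_j)^{*k}.
\]
Let $\cR^*$ be the union of those $\cR_j$ for which $N_j=K$. The product rule gives
\begin{equation}\label{deriv}
\partial_\beta p_\beta=E\big[(\partial_\beta\varphi_\beta-\Xi*\varphi_\beta)(\cdot-\theta^\beta)\big]+E\big[(\Xi_{\cR^*}*\varphi_\beta)(\cdot-\theta^\beta)\big].
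\end{equation}
Consider the Hermite expansion
\[
\Xi_\cR*\varphi_\beta=\sum_{k\ge0}\frac{(-1)^k}{k!}\langle M_k(\cR),\varphi_\beta^{(k)}\rangle ,
\]
where $\varphi_\beta^{(k)}$ is the tensor of $k$th derivatives. The terms are orthogonal in $L^2(1/\varphi_\beta)$, and the $k$th has squared norm
\[
\|(\Lambda_\beta^{-1/2})^{\otimes k}M_k(\cR)\|_E^2/k!\le\|M_k(\cR)\|_E^2/k!.
\]
The norm of this space dominates the $L^1$ norm. For the full index set, the term with $k=2$ equals $\partial_\beta\varphi_\beta$, by the heat equation. Hence \eqref{tensor} yields
\[
\|\partial_\beta\varphi_\beta-\Xi*\varphi_\beta\|_{L^1}^2\le Cn\ell^{-4}\sum_{k>K}\frac{k^4}{k!},\qquad
\|\Xi_{\cR^*}*\varphi_\beta\|_{L^1}^2\le C\ell^{-4}\,\#\cR^* .
\]
Finally, $P(N_j=K)\le1/K!$, so $E\,\#\cR^*\le2n/K!$. By \eqref{deriv}, $\|\partial_\beta p_\beta\|_{L^1}^2\le Cn\ell^{-4}K^4/K!$. Integration over $\beta$ proves the lemma.
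\end{proof}

\begin{proof}[Proof of the lower bound]
Let $n^{5/4}\le\Gamma\le n^2$ and $x=\Gamma/n^{5/4}$. With a large constant $C_1$, take
\[
K=\lceil C_1\log(e+x)\rceil,\qquad\ell=\lceil(5K/v)^{2/3}\rceil .
\]
Since $v\le1$, we have $\ell\ge1/(1-\kappa_1)$. The vectors of Lemma~\ref{Lprior} are admissible for large $n$. Moreover, $n\ell^{-4}\le nv^{8/3}=x^{4/3}$, so $d(\theta^0,\theta^1)\le1/2$ if $C_1$ is large enough. Lemma~\ref{Lred} gives
\[
R(n,\Gamma)\ge c\ell^{-2}K^{-4}\ge cv^{4/3}K^{-16/3},
\]
which is the asserted bound. It can be written as $\sqrt nR(n,\Gamma)\ge cx^{2/3}/\log^{16/3}(e+x)$. Applying it with $\Gamma=\min\{\Gamma_n,n^2\}$, and using the upper bound, gives the last statement of Theorem~\ref{T1}.
\end{proof}

\subsection{Proof of Theorem~\ref{T2}}

\begin{proof}
\emph{Necessity.} By monotonicity it suffices to show that $\liminf_nR(n,\Gamma)>0$ for $\Gamma=\epsilon n^2\log n$ and any fixed $\epsilon>0$. We use the setting of Subsection~\ref{SSlow}, where now $v=\sqrt{\epsilon\log n}$. By \eqref{Lam}, the operator norm of $\Lambda_1-\Lambda_0$ is at most $C_2\delta$. Take
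\[
\theta^0\sim\cN(0,C_2\delta I+\Lambda_1-\Lambda_0),\qquad\theta^1\sim\cN(0,C_2\delta I).
\]
Then $d(\theta^0,\theta^1)=0$. With probability tending to one, $\max_t|\theta_t^i|\le C\sqrt{\delta\log n}$. For a sufficiently small constant $\delta=\delta(\epsilon)$ this implies admissibility, and Lemma~\ref{Lred} applies.

\emph{Sufficiency.} We may assume $1\le v:=\sqrt{\Gamma_n}/n=o(\sqrt{\log n})$. All limits below are uniform in $(B,\gamma)$. Convergence in probability is enough, because the estimator can be truncated.

Let $N=\lfloor n/2\rfloor$. If $|X_N|\le n^{3/2}$, we apply the estimator of Theorem~\ref{T1} to $X_1,\dots,X_N$, with $2n^{3/2}$ in place of $\Gamma$. It is consistent when $\mu_N\le2n^{3/2}$. If $|X_N|>n^{3/2}$, we use the estimator constructed below. By Chebyshev's inequality, it suffices to prove its consistency when $\mu_N\ge n^{3/2}/2$.

\emph{(i) Choice of a window.} Let $k=\lfloor n^{2/3}\rfloor$, and consider the times $t_i=N+ik\le n$, $i\ge0$. Their number is of order $n^{1/3}$. Let $\widehat\imath\ge1$ minimize $\sqrt{|X_{t_i}|}-\sqrt{|X_{t_{i-1}}|}$. Since $\|\sqrt{|X_t|}-\sqrt{\mu_t}\|_2\le C$, with probability tending to one all the errors $|\sqrt{|X_{t_i}|}-\sqrt{\mu_{t_i}}|$ are at most $n^{1/3}$. In that case $|X_{t_i}|/\mu_{t_i}\in[1/2,2]$ for all $i$. Also, for a suitable constant $C_3$, the index $\widehat\imath$ then lies in the non-random set
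\[
\mathcal I=\{i:\ \sqrt{\mu_{t_i}}-\sqrt{\mu_{t_{i-1}}}\le C_3kv\}.
\]

Fix $i\in\mathcal I$ and write $\mu=\mu_{t_i}$. On $[t_{i-1},t_i]$, the vectors $m_t$ and $\gamma_t$ vary by at most $Ckv\sqrt\mu=o(\mu)$. Therefore $V_t=V_{t_i}+o(\mu)$ for $t_i-k/2\le t\le t_i$. Let $T=\{t:t_i-k/2\le t\le t_i-3\}$. Let $W_t\in\R^{3d}$ consist of the three increments $X_{t+h}-X_{t+h-1}$, $h=1,2,3$, and put $\Omega=\Cov(W_{t_i-3})$. Then $\Cov(W_t)=\Omega+o(\mu)$ for $t\in T$. The $(d\times d)$-blocks of $\Omega$ satisfy
\begin{equation}\label{Om}
\Omega_{21}=-(I-B)^2V_{t_i}+o(\mu),\qquad\Omega_{31}=-B(I-B)^2V_{t_i}+o(\mu).
\end{equation}

\emph{(ii) Estimation of $\Omega$.} Let $\epsilon>0$ be a small constant. For $a\in\{0,1\}^{3d}$ and an integer power $\lambda$ of $2$ with $\lambda^2\mu/\log n\in[\epsilon/8,2\epsilon]$, put
\[
U_t=a^TW_t,\qquad M=\frac1{\#T}\sum_{t\in T}e^{-\lambda U_t}.
\]
By monotonicity $EU_t\ge0$, and the average of $EU_t$ over $T$ is at most $Cv\sqrt\mu$. By Jensen's inequality, the average of $e^{-\lambda EU_t}$ lies between $e^{-Cv\sqrt{\log n}}=n^{-o(1)}$ and $1$. Since $\mu\lambda^3\to0$, Lemma~\ref{Lcoh}(ii) gives
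\[
\log EM=\lambda^2a^T\Omega a/2+o(\log n),\qquad\|e^{-\lambda U_t}\|_4\le n^{C\epsilon}.
\]
Using $|e^x-e^y|\le|x-y|(e^x+e^y)$, \eqref{infl} and \eqref{ES}, we get
\[
\var M\le Cn^{C\epsilon}(\log n)/k\le n^{-1/2}
\]
for small $\epsilon$ and large $n$. As $EM\ge n^{-o(1)}$, it follows that $P(M/EM\notin[1/2,2])\le n^{-1/2+o(1)}$. There are $O(n^{1/3})$ triples $(i,a,\lambda)$. So, with probability tending to one,
\[
2\lambda^{-2}\log M=a^T\Omega a+o(\mu)
\]
holds for all of them simultaneously. This covers the data-driven choice in which $i=\widehat\imath$ and $\lambda$ is the largest integer power of $2$ with $\lambda^2|X_{t_i}|\le\epsilon\log n$. By polarization we obtain an estimator $\widehat\Omega=\Omega+o_P(\mu)$. Since $|((I-B)^2V_{t_i})^{-1}|\le C/\mu$, \eqref{Om} shows that $\widehat\Omega_{31}\widehat\Omega_{21}^{-1}-B\to0$ in probability.
\end{proof}

\subsection{Proof of Proposition~\ref{P}}

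\begin{proof}
Multiplying $\gamma_\infty$ by a positive number does not change $V^{-1}\otimes D$, so we rescale it to have $|m_\infty|=1$. Put $\Gamma=|\gamma_n|$. The assumptions give $q\tau\sqrt{\Gamma/\ell}=o(\sqrt n)$.

Call $j$ \emph{good} if $j\ge\sqrt J$ and $\sqrt\ell\Delta_j\le1$. At most $\sqrt J+C\sqrt{\ell\Gamma}=o(J)$ indices are not good. Set $(\omega_j,\eta_j)=(\varrho_j^{-2},1/\tau)$ for good $j$, and $(\omega_j,\eta_j)=(0,1)$ otherwise. The hypothesis of Lemma~\ref{Lsum} follows from Lemma~\ref{Lw}, \eqref{ratio} and $1-\psi(x)\le|x|$. Also $\ell\sum_j\eta_j=o(n)$. Write $\omega(t)=\omega_j$ for $t\in I_j$, and $\omega(t)=0$ outside $I_3,\dots,I_{J-2}$. By \eqref{dec} and Lemma~\ref{Lsum},
\[
S_1-BS_0=\sum_t\omega(t)\big\{\varepsilon^*_{t+1}(Y_t^\circ)^T+\varepsilon^*_{t+1}(m_t^\circ)^T+\gamma^*_{t+1}(Y_t^\circ)^T\big\}+o_P(\sqrt n).
\]
In a good block, $|m_t^\circ|$ and $|\gamma^*_{t+1}|$ are at most $2\varrho_j/\sqrt\ell$. By \eqref{ES}, the last two terms, which are centered, contribute $O_P(\sqrt{n/\ell})$. Next,
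\[
\sum_{t\in I_j}\big\{\varepsilon^*_{t+1}(Y_t^\circ)^T-\varepsilon_{t+1}Y_t^T\big\}=\sum_{s\in\widetilde I_j}\varepsilon_sA_{j,s}^T ,
\]
where $A_{j,s}$ is a linear combination of at most $2q+1$ vectors $Y_t$, with $t<s$ and coefficients $O(1/q)$. By \eqref{ES}, $\|A_{j,s}\|_4\le C\varrho_j/\sqrt q$. Each $s$ lies in at most three of the sets $\widetilde I_j$. By orthogonality of martingale differences, the weighted sum of these terms is $O_P(\sqrt{n/q})$. Hence
\begin{equation}\label{mart}
{\rm vec}(S_1-BS_0)=\sum_t\omega(t)\,Y_t\otimes\varepsilon_{t+1}+o_P(\sqrt n).
\end{equation}

Uniformly over good $j$ and $t\in\widetilde I_j$, we have $\varrho_j\to\infty$ and $\omega_j\mu_t\to1$. By \eqref{osc}, also $\gamma_t=(I-B)m_t+o(\varrho_j^2)$. With (A3) this gives $\omega_jm_t\to m_\infty$ and $\omega_jD_t\to D$. Therefore $\omega_jV_t\to V$ uniformly over good $j$ and $t\in I_j$. By \eqref{ES}, the entries of $\sum_t\omega(t)Y_tY_t^T$ have variance $O(n)$. So $n^{-1}\sum_t\omega(t)Y_tY_t^T\to V$ in probability.

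The conditional covariance of $\varepsilon_{t+1}$ is $D_{t+1}+\Diag(\nu(B)Y_t)$. After multiplication by $\omega(t)$ it tends to $D$ in $L^2$, uniformly over the good blocks. Thus the sum of the conditional covariances in \eqref{mart}, divided by $n$, converges in probability to $V\otimes D$. The summands have uniformly bounded fourth moments, which implies Lindeberg's condition. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) yields
\[
n^{-1/2}\,{\rm vec}(S_1-BS_0)\stackrel d\longrightarrow\cN(0,V\otimes D).
\]
Finally, by \eqref{covq},
\[
E\Big|H-\sum_t\omega(t)V_t\Big|\le C\ell\sum_j\eta_j+Cn/q=o(n).
\]
With \eqref{dec} and Lemma~\ref{Lsum}, this gives $S_0/n\to V$ in probability. The result follows from $\widehat B_n-B=(S_1-BS_0)S_0^{-1}$.
\end{proof}

\section{Some auxiliary results}\label{S5}

Gelfand's formula and compactness give $|B^k|\le C\kappa_0^k$ for some $\kappa_0<1$, uniformly over $\cB$.

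\begin{lem}\label{Lmom}
Under {\rm(A1)} and {\rm(A2)}, $0\le\gamma_t-\gamma_{t-1}\le m_t-m_{t-1}$ coordinatewise, and $c\mu_t\le\gamma_{t,i}\le\mu_t$. In particular, $1\le\mu_t\le C\Gamma$. Furthermore,
\[
V_t=\sum_{k=0}^{t-1}B^kD_{t-k}(B^k)^T,\qquad c\mu_tI\preceq V_t\preceq C\mu_tI,\qquad\Cov(X_{t+k},X_t)=B^kV_t .
\]
\end{lem}

\begin{proof}
Put $\gamma_s=0$ for $s\le0$. The first assertions follow from $m_t=\sum_{k\ge0}B^k\gamma_{t-k}$ and (A2). The others follow from $Y_t=BY_{t-1}+\varepsilon_t$ and $\Diag(\gamma_t)\preceq D_t\preceq\Diag(m_t)$.
\end{proof}

The next two inequalities are standard; compare Wu (2005).

\begin{lem}\label{Lind}
For real functions $F,G\in L^p$ of finitely many independent variables and $p\ge2$,
\begin{align*}
\|F-EF\|_p^2&\le C_p\sum_s\|F-F^{(s)}\|_p^2,\\
|\Cov(F,G)|&\le\sum_s\|F-F^{(s)}\|_2\,\|G-G^{(s)}\|_2 .
\end{align*}
\end{lem}

\begin{proof}
The $s$th Doob martingale difference of $F$ is the conditional expectation of $F-F^{(s)}$ given the first $s$ variables. Its $L^p$ norm is at most $\|F-F^{(s)}\|_p$. The first bound follows from the inequalities of Burkholder and Minkowski, and the second from orthogonality.
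\end{proof}

\begin{lem}\label{Lcoh}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{itemize}
\item[(i)] For every $p\ge2$, \eqref{infl} holds with $C$ and $\kappa<1$ depending also on $p$.
\item[(ii)] Let $U=\sum_{k=0}^3a_k^TX_{t+k}$, where the vectors $a_k$ have entries in $[-1,1]$. For $|\lambda|\le c$,
\[
\big|\log Ee^{\lambda U}-\lambda EU-\lambda^2\var(U)/2\big|\le C\mu_{t+3}|\lambda|^3 .
\]
\end{itemize}
\end{lem}

\begin{proof}
Consider one immigrant of type $j$. Let $\zeta_k$ be the vector of its descendants after $k$ steps, with $\zeta_k=0$ for $k<0$, and let $T=\sum_{k\ge0}|\zeta_k|$. For $\eta>0$ put $\phi_{k,j}=\log E_j\exp(\eta\sum_{l<k}|\zeta_l|)$. In both models,
\[
\phi_{k+1,j}\le\eta+\sum_iB_{ij}(e^{\phi_{k,i}}-1).
\]
Let $x=2\eta(I-B^T)^{-1}(1,\dots,1)^T$. If $\phi_k\le x$ coordinatewise and $\eta$ is a small constant, then $\phi_{k+1,j}\le\eta+(B^Tx)_j+C\eta^2\le x_j$. By induction, $E_je^{\eta T}\le C$. Since $P_j(\zeta_k\ne0)\le|B^k|$, the Cauchy--Schwarz inequality gives
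\begin{equation}\label{prog}
E_j\big[|\zeta_k|^pe^{\eta T/4}\big]\le C_p\kappa_0^{k/2}.
\end{equation}

The contribution of cohort $s$ to $X_{t,i}$ is compound Poisson. Its cumulant of order $l$ is $\sum_j\gamma_{s,j}E_j\zeta_{t-s,i}^l\le C_l\mu_t\kappa_0^{(t-s)/2}$. For even $p$, its $p$th central moment is a sum of products of between $1$ and $p/2$ cumulants. As $\mu_t\ge1$, this moment is at most $C_p\mu_t^{p/2}\kappa_0^{(t-s)/2}$. This proves (i).

For (ii), put $u_s=\sum_ka_k^T\zeta_{t+k-s}$, so that $|u_s|\le T$. Then
\[
\log Ee^{\lambda U}=\sum_{s\le t+3}\sum_j\gamma_{s,j}E_j(e^{\lambda u_s}-1).
\]
Expand the exponential to second order. For $|\lambda|\le\eta/4$, \eqref{prog} bounds the sum of the remainders by $C\mu_{t+3}|\lambda|^3$.
\end{proof}

\begin{lem}\label{Lgauss}
Let $d=1$, $b\in[b_-,b_+]$ and $\Gamma\ge2$, and let $\gamma$ be non-decreasing with values in $[\Gamma/2,\Gamma]$. Suppose that $\sigma_t^2\ge\Gamma/2$ and $|\sigma_t^2-D_t|\le A\sqrt\Gamma$, where $A\ge1$. Let $G_0=0$ and $G_t=bG_{t-1}+\gamma_t+\sigma_tN_t$, with independent standard normal $N_t$. Let the $U_t$ be uniform on $(-1/2,1/2)$, and independent of each other and of $(X_t)$. Then
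\[
d_{TV}\big((X_t+U_t)_{t\le n},(G_t)_{t\le n}\big)\le CA\sqrt{n/\Gamma}.
\]
\end{lem}

\begin{proof}
For densities $f,g$ put $\mathsf h(f,g)=1-\int\sqrt{fg}$. Recall that $\sqrt{\mathsf h}$ is a metric and that $d_{TV}\le\sqrt{2\mathsf h}$.

First let $W$ be the sum of a binomial and an independent Poisson variable, with mean $m$ and variance $\sigma^2$. Let $f$ be the density of $(W+U_1-m)/\sigma$, where $U_1$ is independent of $W$, and let $\varphi$ be the standard normal density. We claim that
\begin{equation}\label{hell}
\mathsf h(f,\varphi)\le C/\sigma^2 .
\end{equation}
We may assume that $\sigma$ is large. The characteristic function $\phi$ of $W-m$ satisfies $|\phi(u)|\le e^{-c\sigma^2u^2}$ on $[-\pi,\pi]$. In a fixed neighborhood of zero,
\[
\log\phi(u)=-\sigma^2u^2/2-ik_3u^3/6+O(\sigma^2u^4),\qquad|k_3|\le\sigma^2 .
\]
Both facts hold with absolute constants for Bernoulli and Poisson variables, and they pass to independent sums. Fourier inversion gives, uniformly in $k$ and with $z=(k-m)/\sigma$,
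\[
\sigma P(W=k)=\varphi(z)\Big(1+\frac{k_3(z^3-3z)}{6\sigma^3}\Big)+O(\sigma^{-2}).
\]
Hence $|f(z)-\varphi(z)|\le C\sigma^{-1}(1+|z|^3)\varphi(z)+C\sigma^{-2}$ for $|z|\le2\sqrt{\log\sigma}$. The integral of $(f-\varphi)^2/\varphi$ over this interval is $O(\sigma^{-2})$. Outside the interval both densities have mass $O(\sigma^{-2})$, by Bernstein's inequality. This proves \eqref{hell}.

The past of $(X_t+U_t)$ determines $X_{t-1}$. Given this past, $X_t$ has a law of the above type with variance $D_t+\nu(b)Y_{t-1}\ge\Gamma/2$. Its mean differs by at most $1/2$ from that of the Gaussian transition kernel evaluated at the same past. Let $\mathsf h_t$ be the value of $\mathsf h$ for the two kernels. By \eqref{hell} and the explicit formula for two normal laws,
\[
\mathsf h_t\le\frac C\Gamma+\frac{C(D_t+\nu(b)Y_{t-1}-\sigma_t^2)^2}{\Gamma^2},\qquad\text{so}\qquad\|\mathsf h_t\|_2\le\frac{CA^2}\Gamma .
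\]
Let $p_t$ and $p_t'$ be the densities of the two processes up to time $t$. Telescoping and the Cauchy--Schwarz inequality give
\[
\mathsf h(p_n,p_n')=\sum_{t=1}^n\int\sqrt{p_{t-1}p'_{t-1}}\ \mathsf h_t\le\sum_{t=1}^n\|\mathsf h_t\|_2\le CA^2n/\Gamma .\qedhere
\]
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Al-Osh, M.~A. and Alzaid, A.~A. (1987). First-order integer-valued autoregressive (INAR(1)) process. \emph{J. Time Ser. Anal.} 8, 261--275.

Arellano, M. and Bover, O. (1995). Another look at the instrumental variable estimation of error-components models. \emph{J. Econometrics} 68, 29--51.

Brown, L.~D., Carter, A.~V., Low, M.~G. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. \emph{Ann. Statist.} 32, 2074--2097.

Cai, T.~T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38, 100--145.

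Chan, K.~W. (2022). Optimal difference-based variance estimators in time series: a general framework. \emph{Ann. Statist.} 50, 1376--1400.

Debaly, Z.~M., Neumann, M.~H. and Truquet, L. (2023). Mixing properties of nonstationary multivariate count processes. arXiv:2311.10692.

Doukhan, P., Leucht, A. and Neumann, M.~H. (2022). Mixing properties of non-stationary INGARCH(1,1) processes. \emph{ALEA} 19, 401--420.

Fokianos, K., Rahbek, A. and Tj{\o}stheim, D. (2009). Poisson autoregression. \emph{J. Amer. Statist. Assoc.} 104, 1430--1439.

Fokianos, K., St{\o}ve, B., Tj{\o}stheim, D. and Doukhan, P. (2020). Multivariate count autoregression. \emph{Bernoulli} 26, 471--499.

Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application.} Academic Press, New York.

Hall, P. and Van Keilegom, I. (2003). Using difference-based methods for inference in nonparametric regression with time series errors. \emph{J. R. Stat. Soc. B} 65, 443--456.

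Hayakawa, K. (2009). A simple efficient instrumental variable estimator for panel AR($p$) models when both $N$ and $T$ are large. \emph{Econometric Theory} 25, 873--890.

Heyde, C.~C. and Seneta, E. (1972). Estimation theory for growth and immigration rates in a multiplicative process. \emph{J. Appl. Probab.} 9, 235--256.

Latour, A. (1997). The multivariate GINAR($p$) process. \emph{Adv. Appl. Probab.} 29, 228--248.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Leucht, A. and Neumann, M.~H. (2025). A log-linear model for non-stationary time series of counts. \emph{Bernoulli} 31, 709--730.

Rahimov, I. (2012). Conditional least squares estimators for the offspring mean in a subcritical branching process with immigration. \emph{Comm. Statist. Theory Methods} 41, 2096--2110.

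Rahimov, I. (2016). Estimation of the offspring mean in a branching process with non stationary immigration. \emph{Comm. Statist. Theory Methods} 45, 5619--5627.

Tecuapetla-G\'omez, I. and Munk, A. (2017). Autocovariance estimation in regression with a discontinuous signal and $m$-dependent errors: a difference-based approach. \emph{Scand. J. Stat.} 44, 346--368.

Wang, L., Brown, L.~D., Cai, T.~T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36, 646--664.

Wu, W.~B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.

\endgroup

\end{document}
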